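\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\J}{\mathcal J}
\newcommand{\Sun}{\operatorname{Sun}}

\title{\LARGE \bf Worst-Case Number of Probes for Fractional-Order\\ Observability with Finite-Precision Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many dedicated sensors (probes) a fractional-order network $\Delta^{\al}x_{k+1}=Ax_k$ with $n$ states may need when the observation time is unrestricted. One probe per terminal strongly connected component is unavoidable, and the criterion of Pequito, Bogdan and Pappas predicts no excess over this number. We show that the prediction holds for \emph{every} coupling matrix if the orders have distinct subset sums. In general, the excess is at most $n+1-g$, where $g$ is the fewest marks on a ruler that measures all the orders.

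Conversely, finite precision forces an excess. Let the orders be confined to $2^b$ equally spaced values, with $1\le b\le n/2$ and $n$ large. For the best choice of orders, the worst-case excess is $\Theta(\min\{n,(n/b)\log_2(n/b)\})$. It is $(1+o(1))(n/b)\log_2(n/b)$ when $\omega(\log n)\le b\le n/(\log n)^{\omega(1)}$. For generic couplings and $n^c$ available values, with $c>0$ a fixed non-integer, it is $(1+o(1))n/\lceil c\rceil$. The lower bounds hold on trees without self-couplings, for all edge weights and all observation times.
\end{abstract}

\section{INTRODUCTION}

Discrete-time fractional-order networks are used to model electroencephalograms (EEG) and other signals with long-range memory~\cite{Reed}. Such a model consists of a coupling matrix and one fractional order per state. Pequito, Bogdan and Pappas~\cite{PBP} asked for the fewest probes, each measuring one state, that make the model structurally observable for prescribed orders. Their criterion amounts to placing one probe in each strongly connected component with no outgoing edge (see Section~\ref{problem}). This is much less than linear time-invariant systems may require, since these must also satisfy a matching condition~\cite{Lin,PKA}.

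The criterion is necessary, but it is not always sufficient. If two states of equal order receive no input and feed only a third state, a probe on the third cannot separate them. One might expect the difficulty to disappear when the orders are sufficiently diverse, and the $64$ orders estimated from EEG data in~\cite{PBP} do range from $0.97$ to $1.28$. Hereafter, we determine how much diversity is needed, and how close to the count of~\cite{PBP} one can get when the orders have a given number of digits.

Later work on fractional-order networks has mostly taken the numerical model as given. Minimum placement is then NP-hard, and greedy algorithms with submodularity guarantees are available~\cite{Xue,Gupta,Tzoumas}; the corresponding actuation problem is treated in~\cite{Kyriakis}. These guarantees compare a placement with the optimum, and do not say how large the optimum can be. For time-invariant networks, diverse self-couplings are known to reduce the number of inputs needed~\cite{Cowan,Zhao}. The closest earlier idea that we know is due to Mazanti~\cite{Mazanti}, who showed that relative controllability of delay difference equations is preserved when the delays become less rationally dependent. We are not aware of an earlier bound on the number of probes in terms of the arithmetic of the orders. \hfill $\circ$

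\textbf{Main Contribution: } Call \emph{excess} the number of probes needed beyond the count of~\cite{PBP}, with no limit on the observation time. First, we bound the excess by a quantity that depends on the orders alone. The bound needs no genericity of the couplings, and it vanishes when the orders have distinct subset sums. Second, we prove a lower bound for every vector of $b$-bit orders, using trees without self-couplings. Together, these results show that the count of~\cite{PBP} can be valid for all $n$-state networks with $n$ bits per order, and cannot with $n-1-2\log_2n$ bits. They also give the best possible worst-case excess up to a constant factor for $1\le b\le n/2$ and large $n$, and with its leading constant for $\omega(\log n)\le b\le n/(\log n)^{\omega(1)}$. For generic couplings and $2^b=n^c$, the limiting excess per state jumps at each integer value of $c$.

Section~\ref{problem} formulates the problem, and Section~\ref{prelim} collects the tools. The results are proved in Section~\ref{main} and illustrated in Section~\ref{example}. Section~\ref{conclusions} lists what remains open.

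\section{Problem Statement}\label{problem}

Let $A\in\mathbb R^{n\times n}$, $\al\in(0,\infty)^n$ and $[n]=\{1,\ldots,n\}$. The system $\Delta^{\al}x_{k+1}=Ax_k$, with no history before time $0$, is
\begin{equation}\label{dyn}
\sum_{j=0}^{k+1}(-1)^j\binom{\alpha_i}{j}x^i_{k+1-j}=(Ax_k)^i,\qquad i\in[n],\ k\ge0.
\end{equation}
Its solution is $x_k=G_kx_0$, where $G_0=\mathbb I_n$, $G_1=A+\operatorname{diag}(\al)$, and all entries of $G_k$ are polynomials in those of $A$~\cite{Guermah,Gupta}. Probes at $\J\subseteq[n]$ measure $y_k=\mathbb I_n^{\J}x_k$, the coordinates of $x_k$ indexed by $\J$. The system is \emph{observable at time $K$} if $y_0,\ldots,y_{K-1}$ determine $x_0$, i.e., if
\[
\mathcal O_K=[(\mathbb I_n^{\J}G_0)^\intercal\ \ldots\ (\mathbb I_n^{\J}G_{K-1})^\intercal]^\intercal
\]
has rank $n$. It is \emph{structurally observable at time $K$} if this holds, with the same $\al$, for some matrix having the zero/non-zero pattern of $A$. It then holds for almost all such matrices.

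Let $\mu(A,\al)$ be the fewest probes that give observability at some finite time, and let $\bar\mu(A,\al)$ be its structural counterpart. The digraph $\mathcal D(A)$ on $[n]$ has an edge $i\to j$ when $A_{ji}\ne0$. A strongly connected component (SCC) is \emph{non-bottom linked}, or terminal, if no edge leaves it. Let $\beta(A)$ count these SCCs. A trajectory that starts in one of them stays there, so each needs a probe, and
\[
\beta(A)\le\bar\mu(A,\al)\le\mu(A,\al).
\]
The criterion in~\cite[Theorem 3]{PBP} predicts $\bar\mu=\beta$. Indeed, its rank condition is met by $G_0=\mathbb I_n$ alone, and the union of the digraphs of $G_0,\ldots,G_K$ has the same reachability relation as $\mathcal D(A)$ for $K\ge1$. We measure the worst-case deviation from this prediction by
\[
e(\al)=\max_A\,\{\mu(A,\al)-\beta(A)\},\qquad
\bar e(\al)=\max_A\,\{\bar\mu(A,\al)-\beta(A)\}.
\]

A \emph{grid} with $q\ge2$ points is a set
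\[
\Lambda=\{\lambda-j\delta:\ j=0,\ldots,q-1\},\qquad \delta>0,\quad \lambda>(q-1)\delta.
\]
Its precision is $b=\log q$ bits; all logarithms are in base $2$. Our problem is the following.

\noindent $\mathcal P$ \ Given $n$ and a grid $\Lambda$, determine
\[
E=\min_{\al\in\Lambda^n}e(\al)\qquad\text{and}\qquad \bar E=\min_{\al\in\Lambda^n}\bar e(\al).
\]

Notice that $\bar E\le E$. We will bound $\bar E$ from below and, wherever possible, $E$ from above.

We use the standard form~\eqref{dyn} of the model, as in~\cite{Gupta} and in the account of~\cite{PBP} given in~\cite[Section 3.6]{Ramos}. The text of~\cite{PBP} has $G_0=A$, which we read as a misprint, and it omits $\operatorname{diag}(\al)$ from the one-step matrix. A shift of the diagonal changes neither $e$ nor $E$. Our lower bounds on $\bar e$ and $\bar E$, however, refer to the pattern of the coupling matrix $A$ in~\eqref{dyn}.

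\section{PRELIMINARIES AND TERMINOLOGY}\label{prelim}

In this section, we introduce a valuation on the signals of~\eqref{dyn}, define rulers, and recall two combinatorial results.

Let $X(z)=\sum_{k\ge0}x_kz^k$ and $D(z)=\operatorname{diag}((1-z)^{\alpha_1},\ldots,(1-z)^{\alpha_n})$. Then~\eqref{dyn} is equivalent to
\begin{equation}\label{gf}
(D(z)-zA)X(z)=x_0.
\end{equation}
The matrix on the left is the identity at $z=0$, so~\eqref{gf} has a unique solution, which is analytic near $0$.

\begin{lemma}\label{powers}
If $\gamma_1,\ldots,\gamma_N$ are distinct reals and the reals $c_l$ are not all zero, then one of the first $N$ Taylor coefficients of $\sum_lc_l(1-z)^{\gamma_l}$ at $0$ is non-zero. \hfill $\diamond$
\end{lemma}
\begin{IEEEproof}
The coefficient of $z^k$ is $(-1)^k\sum_lc_l\binom{\gamma_l}{k}$. Since $\binom{\gamma}{k}$ has degree $k$ in $\gamma$, the matrix $[\binom{\gamma_l}{k}]$, $0\le k<N$, is row-equivalent to a Vandermonde matrix.
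\end{IEEEproof}

The finite real combinations of real powers of $1-z$ form a ring, which contains $z=1-(1-z)$. By Lemma~\ref{powers}, each non-zero element $f$ has a well-defined least exponent $v(f)$. Least exponents add under multiplication. Hence the ring has a field of fractions $\mathbb K$, and $v$ extends to it by $v(f/f')=v(f)-v(f')$. In particular,
\[
v(z)=0,\qquad v\big((1-z)^\gamma f\big)=v(f)+\gamma.
\]
By Cramer's rule, the entries of $(D-zA)^{-1}$ belong to $\mathbb K$. The next fact is standard for valuations; see, for instance,~\cite{KK}.

\begin{lemma}\label{val}
Non-zero elements of $\mathbb K$ with distinct values of $v$ are linearly independent over $\mathbb R$. Thus, $v$ takes at most $\dim W$ values on the non-zero elements of a real subspace $W\subset\mathbb K$. \hfill $\diamond$
\end{lemma}
\begin{IEEEproof}
Clear denominators. In a non-trivial combination, the least exponent comes from exactly one term and cannot cancel.
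\end{IEEEproof}

\begin{definition}
A \emph{ruler} for $I\subseteq[n]$ is a non-empty finite set of reals, called marks, such that each $\alpha_i$ with $i\in I$ is a difference of two marks. Let $g(I)$ be the fewest marks on such a ruler. The \emph{defect} of $I$ is $\rho(I)=|I|+1-g(I)$, and we write $\rho(\al)=\rho([n])$. \hfill $\diamond$
\end{definition}

We write $\alpha(S)=\sum_{i\in S}\alpha_i$. The orders have \emph{distinct subset sums} if $\alpha(S)\ne\alpha(S')$ whenever $S\ne S'$. The \emph{cycle rank} of a connected multigraph is its number of edges, minus its number of vertices, plus one. In the next lemma, connectivity and cycles ignore orientations.

\begin{lemma}\label{ruler}
The defect has the following properties.
\begin{enumerate}
\item[(i)] $\rho(I)\ge0$, and $\rho(I)+\rho(I')\le\rho(I\cup I')$ for disjoint $I,I'$. In particular, $\rho(I)\le\rho(\al)$.
\item[(ii)] If $\rho(\al)\ge r\ge1$, there is a connected oriented multigraph of cycle rank $r$ whose vertices are reals and whose edges carry distinct labels from $[n]$, such that head minus tail equals $\alpha_i$ on edge $i$.
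\item[(iii)] If the orders have distinct subset sums, then $\rho(\al)=0$. \hfill $\diamond$
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) The set $\{0\}\cup\{\alpha_i:i\in I\}$ is a ruler. Two rulers can be translated to share a mark, so $g(I\cup I')\le g(I)+g(I')-1$.

(ii) Take a smallest ruler for $[n]$ and, for each $i$, join one pair of marks at distance $\alpha_i$. The resulting multigraph is connected, since otherwise translating one component to meet another would save a mark. Its cycle rank is $\rho(\al)$. Delete edges outside a spanning tree until the rank is $r$.

(iii) A cycle in (ii) gives a non-empty relation $\sum\pm\alpha_i=0$ with distinct indices.
\end{IEEEproof}

A \emph{sunflower} with $t$ petals consists of $t$ distinct sets whose pairwise intersections all equal one set, the kernel. Let $\Sun(t,s)$ be the least number such that every family of that many distinct $s$-element sets contains such a sunflower. Clearly, $\Sun(2,s)=2$ and $\Sun(t,1)=t$. We use the following refinement of the bound of Alweiss, Lovett, Wu and Zhang~\cite{ALWZ}.

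\begin{theorem}[\cite{BCW}]\label{sun}
There is a constant $C_0$ such that $\Sun(t,s)\le(C_0t\log s)^s$ for all integers $t,s\ge2$. \hfill $\diamond$
\end{theorem}

\begin{theorem}[\cite{BC}]\label{bose}
For every prime $p$ and integer $h\ge2$, there are $p$ integers in $[1,p^h]$ such that different multisets of $h$ of them have different sums. \hfill $\diamond$
\end{theorem}

\section{Main Results}\label{main}

In this section, we first give upper bounds valid for every coupling matrix (Theorems~\ref{upper} and~\ref{half}), and an algorithm for generic couplings (Theorem~\ref{algthm}). We then prove the lower bound (Theorem~\ref{lower}). Our answer to $\mathcal P$ is Theorem~\ref{law}.

The first step shows that the responses seen by a single output yield a ruler. We write $A_{II'}$ for the submatrix with rows $I$ and columns $I'$, and $x^I$ for the coordinates of $x$ in $I$.

\begin{lemma}\label{row}
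Let $I\subseteq[n]$, let $c$ be a real row vector indexed by $I$, and let $F=c\,(D_{II}-zA_{II})^{-1}$. Let $T=\{i\in I:F_i\ne0\}$, and let $d$ be the dimension of the real span of the $F_i$. Then $|T|-d\le\rho(T)$. \hfill $\diamond$
\end{lemma}
\begin{IEEEproof}
Let $W$ be the real span of $z^{-1}$ and the $F_i$, so that $\dim W\le d+1$. Column $l$ of $F(D_{II}-zA_{II})=c$ reads
\begin{equation}\label{col}
z^{-1}(1-z)^{\alpha_l}F_l=c_lz^{-1}+\sum_{i\in T}F_iA_{il}.
\end{equation}
The right-hand side lies in $W$. Hence, for each $l\in T$, both $v(F_l)$ and $v(F_l)+\alpha_l$ are values of $v$ on $W\setminus\{0\}$. These values therefore form a ruler for $T$. Lemma~\ref{val} gives $g(T)\le d+1$.
\end{IEEEproof}

For special weights, $F_i$ may vanish although $i$ has a path to the output. We handle this by showing that $|T|-d$ further probes force all of $T$ to be zero, whatever the other states do.

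\begin{theorem}\label{upper}
Let $A$ be any real matrix and $\al\in(0,\infty)^n$. Let $\J_0$ consist of one arbitrary vertex from each non-bottom linked SCC. Then at most $\rho(\al)$ probes can be added to $\J_0$ so that the system is observable at time $K=n2^{n-1}$. In particular, $e(\al)\le\rho(\al)$. \hfill $\diamond$
\end{theorem}
\begin{IEEEproof}
We prove the following claim by induction on $|I|$.

\emph{Claim.} If every vertex of $I\subseteq[n]$ has a path to a vertex outside $I$, there is $B\subseteq I$ with $|B|\le\rho(I)$ such that any trajectory vanishing identically on $B\cup([n]\setminus I)$ is zero.

The claim is trivial for $I=\emptyset$. Otherwise, some $j\notin I$ receives an edge from $I$, so $c=A_{\{j\}I}\ne0$. Define $F,T,d$ as in Lemma~\ref{row}. Since $F(0)=c$, the set $T$ is non-empty. Choose $B_1\subset T$ such that the $F_i$ with $i\in T\setminus B_1$ form a basis of the span of all the $F_i$. Then $|B_1|=|T|-d\le\rho(T)$. Moreover, for $w\in\mathbb R^T$,
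\begin{equation}\label{inj}
\sum_{i\in T}F_iw^i=0\ \text{ and }\ w^{B_1}=0\quad\Longrightarrow\quad w=0.
\end{equation}
For $l\in I\setminus T$ we have $F_l=0$ and $c_l=F_l(0)=0$. Thus,~\eqref{col} gives
\begin{equation}\label{blind}
\sum_{i\in T}F_iA_{il}=0,\qquad l\in I\setminus T.
\end{equation}

Consider a trajectory vanishing on $B_1\cup([n]\setminus I)$. Rows $I$ of~\eqref{gf} give $X^I=(D_{II}-zA_{II})^{-1}x_0^I$, and row $j$ gives $cX^I=0$. Hence $\sum_{i\in T}F_ix_0^i=0$, and $x_0^T=0$ by~\eqref{inj}. Suppose now that $x_0^T=\cdots=x_k^T=0$. The memory terms in~\eqref{dyn} vanish on $T$, so
\[
x_{k+1}^i=\sum_{l\in I\setminus T}A_{il}x_k^l,\qquad i\in T.
\]
By~\eqref{blind}, $\sum_{i\in T}F_ix^i_{k+1}=0$, and~\eqref{inj} yields $x_{k+1}^T=0$. Therefore, the trajectory vanishes identically on $T$.

Every vertex of $I\setminus T$ has a path leaving $I\setminus T$, so induction provides a set $B_2$ for it. The set $B=B_1\cup B_2$ proves the claim, because $|B|\le\rho(T)+\rho(I\setminus T)\le\rho(I)$.

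Apply the claim to $I=[n]\setminus\J_0$. It remains to bound the time. By Cramer's rule,
\[
\det(D-zA)\,X^j=\sum_{S\subseteq[n]\setminus\{j\}}p_S(z)(1-z)^{\alpha(S)}
\]
for each $j$, with polynomials $p_S$ of degree less than $n$. The right-hand side combines at most $n2^{n-1}$ powers of $1-z$. By Lemma~\ref{powers}, a coordinate whose first $n2^{n-1}$ samples vanish is identically zero.
\end{IEEEproof}

Together with Lemma~\ref{ruler}(iii), this gives a condition under which the placement of~\cite{PBP} works for all weights.

\begin{corollary}\label{dss}
Suppose that the orders have distinct subset sums. For every real matrix $A$, the system is observable at some finite time if and only if $\J$ meets each non-bottom linked SCC. \hfill $\diamond$
\end{corollary}

A different use of the valuation applies to orders that are merely distinct and of comparable size.

\begin{theorem}\label{half}
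If the orders are pairwise distinct and $\max_i\alpha_i<2\min_i\alpha_i$, then $e(\al)\le n/2$. \hfill $\diamond$
\end{theorem}
\begin{IEEEproof}
Given $A$, choose disjoint sets $B,I\subseteq[n]$ of equal size, as large as possible, such that $A_{BI}$ is invertible; empty sets are allowed. Let $R=[n]\setminus(B\cup I)$ and
\[
M=A_{RR}-A_{RI}A_{BI}^{-1}A_{BR}.
\]
If $M_{il}\ne0$ for distinct $i,l\in R$, then $B\cup\{i\}$ and $I\cup\{l\}$ contradict maximality. Hence $M$ is diagonal.

Place probes at $B\cup\J_0$, with $\J_0$ as in Theorem~\ref{upper}, and consider a trajectory that vanishes there. Rows $B$ of~\eqref{gf} give $X^I=-A_{BI}^{-1}A_{BR}X^R$. Rows $R$ then give
\[
X^i=x_0^if_i,\qquad f_i=\frac1{(1-z)^{\alpha_i}-M_{ii}z},\qquad i\in R.
\]
Let $W$ be the real span of $z^{-1}$ and these $f_i$. It contains every coordinate of $X$. If $M_{ii}=0$, then $v(f_i)=-\alpha_i$. Otherwise, $v(f_i+(M_{ii}z)^{-1})=\alpha_i$. Together with $v(z^{-1})=0$, these are $|R|+1$ distinct values. By Lemma~\ref{val}, the $f_i$ are independent and $v$ takes no other value on $W\setminus\{0\}$.

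For $j\in I$, both $X^j$ and $z^{-1}(1-z)^{\alpha_j}X^j=z^{-1}x_0^j+(AX)^j$ lie in $W$. If $X^j\ne0$, it follows that $\alpha_j$ equals $\alpha_i$, $\alpha_i+\alpha_l$ or $\alpha_i-\alpha_l$ for some $i,l\in R$. The hypotheses exclude all three cases, so $X^I=0$.

Consequently, $(AX)^j=\sum_{i\in R}A_{ji}x_0^if_i$ for every $j$. This sum is $0$ for $j\notin R$, and it is $M_{jj}x_0^jf_j$ for $j\in R$. Independence gives $A_{ji}x_0^i=0$ for all $i\in R$ and $j\ne i$. If $x_0^i\ne0$, then $\{i\}$ is a non-bottom linked SCC, so $i\in\J_0$, a contradiction. Thus $x_0=0$. The decreasing kernels of $\mathcal O_K$ therefore reach zero at a finite $K$, and $|B|\le n/2$.
\end{IEEEproof}

Next, we bound the defect of random orders. The proof is a counting argument, in the spirit of the one used by Erd\H{o}s and Newman~\cite{EN} for additive bases.

\begin{lemma}\label{random}
If $\al$ is uniformly distributed on $\Lambda^n$, then for every integer $r\ge1$,
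\[
\Pr[\rho(\al)\ge r]\le(7r)^{n+6r}q^{-r}.
\]
\hfill $\diamond$
\end{lemma}
\begin{IEEEproof}
Suppose that $\rho(\al)\ge r$. Take the multigraph of Lemma~\ref{ruler}(ii), and repeatedly delete vertices of degree one. What remains is a subdivision of a connected multigraph $H$ of cycle rank $r$, which is a single loop if $r=1$ and has minimum degree at least three otherwise. Counting degrees shows that $H$ has at most $2r$ vertices and $3r$ edges.

Number the vertices and edges of $H$, orient its edges, and record the following data.
\begin{itemize}
\item For each of the $3r$ possible edge numbers, record the ordered endpoints, or that the number is unused.
\item For each $i\in[n]$, record the edge of $H$ whose subdivision contains edge $i$ and whether their orientations agree, or that edge $i$ is absent.
\end{itemize}
There are at most $(4r^2+1)^{3r}(6r+1)^n\le(7r)^{n+6r}$ records.

A record assigns to each edge of $H$ a linear form $\sum\pm\alpha_i$, whose value is the difference of the reals at its ends. These forms are non-zero and have disjoint supports, so they are independent. Their signed sum around each cycle of $H$ vanishes at $\al$. A cycle basis thus gives $r$ independent linear equations that depend only on the record. Such a system has at most $q^{n-r}$ solutions in $\Lambda^n$, since some $n-r$ coordinates determine the others. A union bound completes the proof.
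\end{IEEEproof}

For generic couplings, the probes can be found efficiently and the observation time can be made polynomial. Briefly, Algorithm~\ref{alg} cuts a spanning forest into shallow trees, and then removes repeated path sums.

\begin{algorithm}[h]
\small
\KwIn{$\mathcal D(A)$, the orders $\al$, and an integer $0\le h\le n$}
\KwOut{A set of probes $\J$}

\textbf{Step 1.} Let $\J'$ consist of one vertex from each non-bottom linked SCC. Find a spanning forest of $\mathcal D(A)$ with roots $\J'$ and all edges directed towards the roots.

\textbf{Step 2.} Divide the vertices into $h+1$ classes by their depth modulo $h+1$. Let $\J''$ be a smallest class, possibly empty. Delete the forest edges leaving $\J''$.

\textbf{Step 3.} For each vertex $i$, let $\sigma_i$ be the sum of the orders on the path from $i$ to its current root, excluding the root.

\textbf{Step 4.} In each tree, select one vertex for each value taken by $\sigma$. Let $\J'''$ consist of all unselected vertices, and delete the forest edges leaving them.

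\textbf{Step 5.} Return $\J=\J'\cup\J''\cup\J'''$.
\caption{Placing probes by separating path sums}\label{alg}
\end{algorithm}

\begin{theorem}\label{algthm}
Algorithm~\ref{alg} uses $O(n^2)$ arithmetic operations and comparisons. Its output gives structural observability at time $K=n(h+1)$, and
\[
|\J|\le\beta(A)+\Big\lfloor\frac n{h+1}\Big\rfloor+\rho(\al).
\]
The term $\rho(\al)$ can be dropped if the sums $\alpha(S)$ with $|S|\le h$ are distinct. \hfill $\diamond$
\end{theorem}
\begin{IEEEproof}
Steps 1--3 are graph searches, and Step 4 is a sort. We have $|\J''|\le n/(h+1)$, and after Step 2 each tree has depth at most $h$.

Consider one such tree, with vertex set $T$ and root $j$, on which $\sigma$ takes $d$ values. If $i\to i'$ is a tree edge, then $\alpha_i=\sigma_i-\sigma_{i'}$. The $d$ values therefore form a ruler for $T\setminus\{j\}$, and Step 4 adds $|T|-d\le\rho(T\setminus\{j\})$ probes in $T$. Lemma~\ref{ruler}(i) gives $|\J'''|\le\rho(\al)$. If sums of at most $h$ orders are distinct, then $\J'''$ is empty.

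Let $A'$ have weight one on the edges of the final forest and zero elsewhere. The roots of this forest are the probes. For a final tree $T$ with root $j$, solving~\eqref{gf} with $A'$ gives
\[
X^j=(1-z)^{-\alpha_j}\sum_{i\in T}x_0^i\,z^{d_i}(1-z)^{-(\sigma_i-\sigma_j)},
\]
where $d_i\le h$ is the depth of $i$ in $T$. The non-root vertices of $T$ were all selected, so their values $\sigma_i$ are distinct, and all exceed $\sigma_j$. By Lemma~\ref{val}, $X^j\ne0$ whenever $x_0^T\ne0$.

Since $X^j$ combines at most $n(h+1)$ powers of $1-z$, Lemma~\ref{powers} shows that $\mathcal O_K$ has rank $n$ at $A'$. Hence some $n\times n$ minor of $\mathcal O_K$ is a non-zero polynomial in the free entries of $A$. It is therefore also non-zero at a point where none of these entries vanishes.
\end{IEEEproof}

We now turn to the lower bound. Fix a vertex $o$ and partition $[n]\setminus\{o\}$ into non-empty sets, called \emph{legs}. Arrange each leg as a directed path whose last vertex has an edge to $o$. We call this tree a \emph{spider}. It has no self-loops, and $\{o\}$ is its only non-bottom linked SCC. Two legs $S,S'$ are \emph{twins} if $|S|=|S'|$ and $\alpha(S)=\alpha(S')$.

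\begin{lemma}\label{twins}
Let $\mathcal D(A)$ be a spider, possibly with additional edges leaving $o$. If two twin legs contain no probe, the system is not observable at any time. \hfill $\diamond$
\end{lemma}
\begin{IEEEproof}
Let $w$ and $w'$ be the products of the weights along the twins $S$ and $S'$, including the edges into $o$. Let $x_0$ equal $w'$ at the first vertex of $S$, equal $-w$ at the first vertex of $S'$, and vanish elsewhere. Along each of the two legs, written as $i_1\to\cdots\to i_s$, set
\[
X^{i_1}=(1-z)^{-\alpha_{i_1}}x_0^{i_1},\qquad
X^{i_{l+1}}=zA_{i_{l+1}i_l}(1-z)^{-\alpha_{i_{l+1}}}X^{i_l}.
\]
Set all other coordinates to zero, including $X^o$. Every row of~\eqref{gf} other than row $o$ holds by construction. Row $o$ holds because
\[
(AX)^o=(ww'-w'w)\,z^{s-1}(1-z)^{-\alpha(S)}=0.
\]
This is a non-zero trajectory that vanishes at all probes.
\end{IEEEproof}

Many mutual twins can be obtained from a sunflower of sets with a common sum. This way of producing disjoint sets with equal sums goes back to Erd\H{o}s and S\'ark\"ozy~\cite{ES}.

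\begin{theorem}\label{lower}
Let $t\ge2$ and $1\le s\le m\le n-1$ be integers such that
\begin{equation}\label{pigeon}
\binom ms\ge s\,q\,\Sun(t,s).
\end{equation}
Then every $\al\in\Lambda^n$ satisfies
\begin{equation}\label{lb}
\bar e(\al)\ge\Big(1-\frac1t\Big)\frac{n-m}{s},
\end{equation}
and this excess occurs on a spider. There is also a strongly connected pattern for which $\bar\mu$ is at least the right-hand side of~\eqref{lb}. \hfill $\diamond$
\end{theorem}
\begin{IEEEproof}
Reserve one index for $o$. While at least $m$ indices are unused, consider their $s$-element subsets. The sums of these subsets take at most $s(q-1)+1\le sq$ values. By~\eqref{pigeon}, at least $\Sun(t,s)$ of them have the same sum, and $t$ of those form a sunflower. Removing its kernel leaves $t$ disjoint non-empty sets of equal size and equal sum. Make them legs, and mark their indices as used.

Each round uses at most $ts$ indices, and at least $n-m$ indices are used by the end. Hence the number $N$ of rounds is at least $(n-m)/(ts)$. Make each remaining index a leg by itself. By Lemma~\ref{twins}, whatever the weights, at least $t-1$ legs from each round need a probe. The vertex $o$ needs one too. Thus $\bar\mu\ge1+(t-1)N$, while $\beta=1$.

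Adding edges from $o$ to all other vertices makes the digraph strongly connected. Lemma~\ref{twins} still forces $(t-1)N$ probes.
\end{IEEEproof}

Finally, we combine the upper and lower bounds. All estimates below are uniform in the position $\lambda$ and spacing $\delta$ of the grid.

\begin{theorem}\label{law}
Let $\Lambda$ be a grid with $q=2^b$ points, and let $\Phi=(n/b)\log(n/b)$.
\begin{enumerate}
\item[(i)] If $b\ge n$, then $E=\bar E=0$. If $b\le n-1-2\log n$, then $E\ge\bar E\ge1$.
\item[(ii)] There are absolute constants $c_1,c_2,n_0>0$ such that, for $n\ge n_0$ and $1\le b\le n/2$,
\[
c_1\min\{n,\Phi\}\le\bar E\le E\le c_2\min\{n,\Phi\}.
\]
\item[(iii)] If $n\to\infty$, $b/\log n\to\infty$ and $\log(n/b)/\log\log n\to\infty$, then
\[
\bar E=(1+o(1))\Phi\qquad\text{and}\qquad E=(1+o(1))\Phi.
\]
Uniformly random orders achieve this asymptotic value with probability tending to one.
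\item[(iv)] Fix an integer $h\ge0$. If $n\to\infty$, $q>h(2n)^h$ and $q=o(n^{h+1})$, then
\[
\bar E=(1+o(1))\frac{n}{h+1}.
\]
For $h\in\{0,1\}$, the same holds for $E$. \hfill $\diamond$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Write $u=n/b$ and $L=\log u$, so that $\Phi=uL$. We will twice use orders $\alpha_i=\lambda-a_i\delta$ with integers $0\le a_i<q$. Write $a(S)=\sum_{i\in S}a_i$. Since $\lambda>(q-1)\delta$, for sets with $a(S),a(S')\le q-1$ we have
\begin{equation}\label{offset}
\alpha(S)=\alpha(S')\quad\Longrightarrow\quad |S|=|S'|\ \text{ and }\ a(S)=a(S').
\end{equation}

(i) If $q\ge2^n$, take $a_i=2^{i-1}$. By~\eqref{offset}, the orders have distinct subset sums, and Corollary~\ref{dss} applies.

If $q\le2^{n-1}/n^2$, take $t=2$, $m=n-1$ and $s=\lfloor(n-1)/2\rfloor$. Then $\binom ms\ge2^{n-1}/n\ge nq\ge2sq$. By Theorem~\ref{lower}, the integer $\bar E$ is positive.

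(ii) For the lower bound, first let $u\ge144$. Take $t=2$, $m=\lfloor n/2\rfloor\ge n/3$ and $s=\lceil2b/L\rceil\le2b$. Since $u/12\ge\sqrt u$,
\[
\binom ms\ge\Big(\frac ms\Big)^s\ge2^s\Big(\frac u{12}\Big)^s\ge2s\cdot2^{sL/2}\ge2sq.
\]
As $s\le3\max\{1,b/L\}$, Theorem~\ref{lower} gives $\bar E\ge n/(4s)\ge\min\{n,\Phi\}/12$. If $2\le u<144$, then $\Phi$ is bounded, and (i) gives $\bar E\ge1$ for large $n$.

For the upper bound, we always have $E\le n$. If $b\le12\log(7n)$, then $\Phi\ge n/48$ for large $n$, which suffices. Otherwise, put $r=\lceil24\Phi\rceil\le25\Phi$. We may assume that $r<n$. Then $6\log(7r)<b/2$. Also, $L\ge1$ gives $\log(7r)\le\log175+2L\le10L$. Therefore,
\[
\Big(\frac nr+6\Big)\log(7r)<\frac{10b}{24}+\frac b2<b.
\]
By Lemma~\ref{random}, some $\al\in\Lambda^n$ has $\rho(\al)<r$. Theorem~\ref{upper} gives $E\le25\Phi$.

(iii) Fix $0<\varepsilon<1$, and put $r=\lceil(1+\varepsilon)\Phi\rceil$. Since $L\to\infty$, we have $\log(7r)=(1+o(1))L$. For large $n$,
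\[
\Big(\frac nr+6\Big)\log(7r)\le\frac{(1+o(1))b}{1+\varepsilon}+O(\log n)\le\Big(1-\frac\varepsilon3\Big)b.
\]
By Lemma~\ref{random} and Theorem~\ref{upper}, random orders satisfy $e(\al)\le\rho(\al)<r$ with probability at least $1-2^{-\varepsilon rb/3}$, which tends to one.

Conversely, fix $t\ge2$, and take $m=\lceil\varepsilon n\rceil$ and $s=\lceil(1+\varepsilon)b/L\rceil$. Then $s\to\infty$, and $s\le b\le m\le n-1$ for large $n$. We have
\[
\log\binom ms\ge s\log(\varepsilon u)=(1-o(1))sL,
\]
whereas Theorem~\ref{sun} gives
\[
\log\big(s\Sun(t,s)\big)=O(s\log\log n)=o(sL).
\]
Since $sL\ge(1+\varepsilon)b$, condition~\eqref{pigeon} holds for large $n$. Hence
\[
\bar E\ge(1-o(1))\Big(1-\frac1t\Big)\frac{1-\varepsilon}{1+\varepsilon}\,\Phi.
\]
Letting $\varepsilon\to0$ and $t\to\infty$ proves (iii).

(iv) Fix $0<\varepsilon<1$ and $t\ge2$, and take $s=h+1$ and $m=\lceil\varepsilon n\rceil$. Since $q=o(n^{h+1})$, condition~\eqref{pigeon} holds for large $n$. Letting $\varepsilon\to0$ and $t\to\infty$ in~\eqref{lb} gives the lower bound.

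The upper bound is trivial for $h=0$. For $h=1$, take $a_i=i$. Since $\lambda>2n\delta$, the orders are distinct and lie in $(\lambda/2,\lambda)$, so Theorem~\ref{half} gives $E\le n/2$.

For $h\ge2$, apply Theorem~\ref{bose} with a prime $n\le p\le2n$, and keep $n$ of its integers $a_i\le(2n)^h$. Distinct subsets of the same size at most $h$ have distinct sums, as one sees by padding both with copies of $a_1$. All these sums are at most $h(2n)^h\le q-1$. By~\eqref{offset}, the sums $\alpha(S)$ with $|S|\le h$ are distinct. Theorem~\ref{algthm} gives $\bar E\le n/(h+1)$.
\end{IEEEproof}

For structural observability, the asymptotic values in (iii) and (iv) do not require long recordings. With the orders used in the proof, Algorithm~\ref{alg} attains (iv) at time $n(h+1)$. It attains (iii) at time $n(\lceil b\rceil+1)$, by taking $h=\lceil b\rceil$, because $n/b=o(\Phi)$.

\section{AN ILLUSTRATIVE EXAMPLE}\label{example}

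First, let $\al=(1.01,1.02,1.04,1.05,1.20)$, and consider the spider with paths $1\to4\to5$ and $2\to3\to5$. All orders are distinct and $\beta=1$. Yet $\alpha_1+\alpha_4=\alpha_2+\alpha_3$, so Lemma~\ref{twins} forces a second probe. Up to sign, this is the only relation among the orders with coefficients in $\{0,\pm1\}$. Hence $\rho(\al)\le1$ by Lemma~\ref{ruler}(ii), and Theorem~\ref{upper} gives $e(\al)=\bar e(\al)=1$.

Next, take the dimensions of the EEG study in~\cite{PBP}: $n=64$, with orders in $[0.97,1.28]$. The statements below concern worst-case networks with $\beta=1$, for which the criterion of~\cite{PBP} returns one probe. They do not concern the particular matrix identified there.

\emph{Two decimals.} Only $32$ orders are available. In a star with $63$ leaves, Lemma~\ref{twins} allows at most one unprobed leaf of each order. Every choice of orders therefore needs at least $32$ probes on this star, including its center.

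\emph{Distinct orders.} By Theorem~\ref{half}, $33$ probes suffice for every coupling matrix. This is nearly tight. If $\alpha_1,\ldots,\alpha_{64}$ form an arithmetic progression, the legs $\{i,63-i\}$ with $1\le i\le31$ are mutual twins, and a spider containing them needs at least $31$ probes.

\emph{Double precision.} Every IEEE double-precision number in the interval is a multiple of $2^{-53}$, so these numbers lie on a grid with $q<2^{52}$. Since
\[
\binom{63}{31}>9\cdot10^{17}>62\cdot2^{52},
\]
Theorem~\ref{lower} applies with $t=2$, $s=31$ and $m=63$. Thus, for \emph{every} double-precision order vector in this interval, one probe fails on some $64$-vertex tree.

\emph{Sixty-four bits.} The orders $\alpha_i=1.28-2^{i-67}$ lie on a grid with $2^{64}$ points in the same interval, and they have distinct subset sums. By Corollary~\ref{dss}, one probe suffices for every coupling matrix with $\beta=1$. This includes the all-ones matrix. With equal orders, that matrix needs at least $63$ probes, because opposite initial values at two unprobed vertices are never seen.

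\section{CONCLUSIONS AND FURTHER RESEARCH}\label{conclusions}

We have shown that additive relations among the orders govern the worst-case number of probes in a fractional-order network. The count proposed in~\cite{PBP} holds for all coupling matrices when the orders have distinct subset sums, and Theorem~\ref{law} gives the cost of lower precision. By~\eqref{gf}, transposing $A$ transposes each $G_k$, so the results also apply to dedicated inputs for reachability, with all edges reversed.

Three questions remain open here. We have not determined the leading constant when $n/b$ is at most polylogarithmic in $n$. For $h\ge2$, Theorem~\ref{law}(iv) is proved only for generic couplings. Lastly, our upper bounds assume exactly known orders and noise-free measurements, and they do not quantify the conditioning of the reconstruction.

\end{document}
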